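# Sharp convergence rates for the cost in the Moreau-Yosida regularization of gradient constrained Poisson control on Lipschitz polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the Poisson equation on a plane Lipschitz polygon, with an $L^r$ control cost, $r>2$, no control bounds, and the state constraint $|\nabla u|\le1$. For a Moreau-Yosida regularization that also penalizes the coefficient of the corner singularity, Wollner proved an order of convergence below $1/3$ for the cost.

We show that the cost error is $O(\gamma^{-2/3})$ for every such polygon, every $r>2$ and every target in $L^2$. For every polygon and every $r>2$ we construct a smooth target for which this order is exact. The upper bound rests on a density estimate for the Lagrange multiplier, which shows that it vanishes on all sets of length zero.

We also show that the additional penalty is needed on nonconvex polygons. Without it, the exact order is $(\omega-\pi)/(\omega+\pi)$ for an open and dense set of targets, where $\omega$ is the smallest reentrant angle.

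**Mathematics Subject Classification (2020).** 49K20, 49M20, 49N60, 65K10.

**Keywords.** Moreau-Yosida regularization, pointwise gradient state constraints, lower bounds, regularity of multipliers, nonconvex polygonal domain.

## 1. Introduction

Pointwise bounds on the gradient of the state are a basic model for stress constraints. A standard way to handle them is to add the squared $L^2$ norm of the violation to the cost, with a large weight $\gamma$. We determine how fast the optimal cost then converges for the Poisson equation on a plane Lipschitz polygon, with the constraint $|\nabla u|\le 1$, an $L^r$ control cost, $r>2$, and no control bounds.

Optimality conditions for gradient constrained problems on smooth domains are due to Casas and Fernández [1]. Hintermüller and Kunisch [6] proved convergence of the Moreau-Yosida regularization, and barrier methods are treated in [8]. Wollner [10] showed that the problem remains well posed on nonconvex polygons, where the constraint forces the coefficients of the corner singularities to vanish.

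The closest earlier work is [9]. There Wollner adds a second penalty, which he calls a filter, on the singular coefficient. He bounds the cost error by $C\gamma^{-\beta/(\beta+2)}$, where $\beta<1$ is a Hölder exponent for the gradient of the regular part of the state. This order is below $1/3$, it is below $1/7$ on an L-shaped domain, and it tends to zero as $r\to2$. We know of no better unconditional estimate for this problem.

For constraints on the values of the state, rates were obtained in [5, 7]. The computations in [7] indicate that the worst case occurs at isolated active points. The idea that multipliers on curves or open sets give better rates comes from [7] and [9, Remark 4.1], where it is tied to additional hypotheses.

We prove, without any hypothesis on the active set, that the filtered regularization converges with order $2/3$ in the cost and with order $5/6$ in the $L^2$ norm of the violation. Neither exponent can be improved on any polygon, even for smooth targets. It is suggested in [9] that the corners may dominate the error if the filter is omitted. We prove that they do for generic targets, and we compute the leading term. On an L-shaped domain the generic order without the filter is $1/5$.

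Section 2 fixes the setting. In Section 3 we prove the density estimate for the multiplier. Section 4 contains the upper bounds for the filtered regularization, and Section 4.1 the example that attains them. The regularization without the filter is analyzed in Section 5.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain with Lipschitz boundary. Slits are thus excluded, but any number of reentrant corners is allowed. Let $2<r<\infty$ and $u^d\in L^2(\Omega)$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the integral over $\Omega$ of a product. The exponent conjugate to $p$ is $p'$. Constants $c,C>0$ may depend on $\Omega$, $r$, $u^d$ and on fixed exponents.

We eliminate the control $q=-\Delta u$ and work in
$$X=\{u\in H^1_0(\Omega):\Delta u\in L^r(\Omega)\},\qquad \|u\|_X=\|\Delta u\|_r.$$
The problem of [9] then reads
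$$\operatorname*{Minimize}_{u\in X}\ J(u):=\frac12\|u-u^d\|^2+\frac1r\|\Delta u\|_r^r\quad\text{such that } |\nabla u|\le1\text{ in }\Omega. \tag{2.1}$$
By strict convexity and coercivity it has a unique solution $\bar u$.

Let $v_1,\dots,v_m$, $m\ge0$, be the vertices with interior angles $\omega_j\in(\pi,2\pi)$. Put $\lambda_j=\pi/\omega_j\in(1/2,1)$ and
$$s_j=\chi(\rho_j)\rho_j^{\lambda_j}\sin(\lambda_j\theta_j).$$
Here $(\rho_j,\theta_j)$ are polar coordinates at $v_j$, and $\chi$ is a smooth cutoff with small support that equals one near zero.

We use the following result on corner singularities [4, Theorem 4.4.3.7]. For $t>2$ sufficiently close to $2$, each $u\in X$ has a unique splitting
$$u=u^{\rm reg}+\sum_{j=1}^m\alpha_j(u)s_j,\qquad \|u^{\rm reg}\|_{W^{2,t}}+|\alpha(u)|\le C\|u\|_X. \tag{2.2}$$
The functionals $\alpha_j$ do not depend on $\chi$. With $\beta=1-2/t$ we have $u^{\rm reg}\in C^{1,\beta}(\overline\Omega)$. Its gradient vanishes at every vertex, because $u^{\rm reg}$ vanishes on two nonparallel edges there. Hence, in a fixed neighborhood of $v_j$,
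$$\Big||\nabla u|-\lambda_j|\alpha_j(u)|\rho_j^{\lambda_j-1}\Big|\le C\|u\|_X\,\rho_j^\beta. \tag{2.3}$$

All feasible states therefore lie in $X_0=\{u\in X:\alpha(u)=0\}$. The active set
$$K=\{x\in\overline\Omega:|\nabla\bar u(x)|=1\}$$
is compact and contains no vertex. We fix $R>0$ such that the discs $B_{4R}(v)$ around all vertices are disjoint and meet $\Omega$ in sectors, on which $|\nabla\bar u|\le1/2$. Since $J(\bar u)\le J(0)$, the same $R$ works for all targets in a bounded set. We take $\chi$ with support in $[0,R)$ and write $\Omega_\rho=\Omega\setminus\bigcup_v\overline{B_\rho(v)}$.

Let $F(a)=|a|^r/r$, with convex conjugate $F^*(b)=|b|^{r'}/r'$, and set
$$g=\bar u-u^d\in L^2(\Omega),\qquad z=F'(\Delta\bar u)\in L^{r'}(\Omega),\qquad \kappa_j=-J'(\bar u)s_j.$$
On $X_0$ the constraint takes values in $C(\overline\Omega)$ and has the Slater point $u=0$. The multiplier rule gives a finite measure $\mu\ge0$ on $K$ with
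$$(g,\varphi)+(z,\Delta\varphi)+\int\nabla\bar u\cdot\nabla\varphi\,d\mu+\kappa\cdot\alpha(\varphi)=0 \tag{2.4}$$
for all $\varphi\in X_0$; compare [1, 10]. By the definition of $\kappa$, the identity also holds for $\varphi=s_j$, and so for all $\varphi\in X$. Thus $\kappa$ is the multiplier of the implicit constraint $\alpha(u)=0$.

### 2.1. Regularization

Write $f(u)=(|\nabla u|-1)^+$. The regularized functionals without and with the filter are
$$J^0_\gamma(u)=J(u)+\frac\gamma2\|f(u)\|^2,\qquad J_\gamma(u)=J^0_\gamma(u)+\frac\gamma2|\alpha(u)|^2.$$
For $m=1$ the second one is the functional in [9, (4.1)], and for $m=0$ the two coincide. We denote their unique minimizers in $X$ by $\bar u^0_\gamma$ and $\bar u_\gamma$, and we put
$$E^0(\gamma)=J(\bar u)-J^0_\gamma(\bar u^0_\gamma)\ge0,\qquad E(\gamma)=J(\bar u)-J_\gamma(\bar u_\gamma)\ge0.$$

## 3. Analysis of the multiplier

We first exploit the fact that averaging preserves the constraint and does not increase convex integrals. This is a variant of the difference quotient method for fourth order variational inequalities, compare Frehse [3].

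Let $\phi\in C_c^\infty(B_1)$ be the square of a smooth radial function, with integral one, and let $\phi_\delta=\delta^{-2}\phi(\cdot/\delta)$. With $\Phi=\frac1{2\pi}\log|\cdot|$, put $\Psi_\delta=\Phi*\phi_\delta-\Phi$. The mean value property shows that $\Psi_\delta=\Psi_1(\cdot/\delta)$ is supported in $B_\delta$. Moreover,
$$\Delta(\Psi_\delta*h)=\phi_\delta*h-h,\qquad \|\Psi_\delta\|_{L^1}=C\delta^2,\qquad \nabla\Psi_\delta\in L^{r'}(\mathbb R^2).$$

Choose $\delta_0<R/2$ so small that, for each $x\in\overline{\Omega_{R/2}}$, the set $\Omega\cap B_{2\delta_0}(x)$ is either the whole disc or its intersection with a half plane. For $\delta\le\delta_0$ we define convolutions on $\overline{\Omega_{R/2}}$ by reflection across the nearby edge. States, their Laplacians, $z$ and $g$ are reflected oddly. Accordingly, $|\nabla u|$ and $F^*(z)$ are reflected evenly.

For a radial kernel $N$, the resulting kernels $N(x-y)\pm N(x-y^*)$ are symmetric in $x$ and $y$, where $y^*$ is the mirror point of $y$. Thus $(a,N*b)=(N*a,b)$ whenever $a$ and $b$ are reflected in the same way and $b$ vanishes outside $\Omega_R$. By Jensen's inequality,
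$$\Gamma_\delta:=\phi_\delta*F^*(z)-F^*(\phi_\delta*z)\ge0.$$

**Lemma 3.1.** *For $0<\delta\le\delta_0$ there is $e_\delta\in L^{r'}(\Omega)$ such that*
$$\int\nabla\bar u\cdot\nabla(u-\phi_\delta*u)\,d\mu=(e_\delta,\Delta u)\qquad\forall u\in X \tag{3.1}$$
*and*
$$\int_\Omega\big(F^*(z+e_\delta)-F^*(z)\big)\,dx+\int_{\Omega_{3R}}\Gamma_\delta\,dx\le C\delta^2. \tag{3.2}$$

*Proof.* Define $e_\delta=\phi_\delta*z-z+\Psi_\delta*g$ on $\Omega_R$, and $e_\delta=0$ elsewhere. Let $h\in C_c^\infty(\Omega_R)$ be reflected oddly. Then $\Psi_\delta*h$, extended by zero, is smooth and vanishes on $\partial\Omega$ and near the vertices. Inserting it into (2.4) and using the symmetry of the kernels gives
$$(e_\delta,h)=-\int\nabla\bar u\cdot\nabla(\Psi_\delta*h)\,d\mu. \tag{3.3}$$
By density, (3.3) holds for $h\in L^r(\Omega_R)$. Its right hand side depends only on the values of $h$ within distance $\delta$ of $K$. Hence $e_\delta=0$ outside $\Omega_{3R}$, and (3.3) holds for all $h\in L^r(\Omega)$. The choice $h=\Delta u$ gives (3.1).

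Let $0\le\eta\le1$ be smooth, equal to one on $\Omega_{3R}$, zero on each $B_{2R}(v)$, and radial on each $B_{4R}(v)$. Its even reflections are smooth, so $|\phi_\delta*\eta-\eta|\le C\delta^2$. By convexity, on $\Omega_R$,
$$F^*(z+e_\delta)\le F^*(\phi_\delta*z)+|z+e_\delta|^{r'-1}|\Psi_\delta*g|.$$
The last term has integral at most $C\delta^2$ by Hölder's inequality. Since $\eta=1$ wherever $e_\delta\ne0$, we obtain
$$\begin{aligned}\int_\Omega\big(F^*(z+e_\delta)-F^*(z)\big)dx+(\eta,\Gamma_\delta)&\le\big(\eta,\phi_\delta*F^*(z)-F^*(z)\big)+C\delta^2\\&=\big(\phi_\delta*\eta-\eta,F^*(z)\big)+C\delta^2\le C\delta^2.\end{aligned}$$
This proves (3.2). □

**Lemma 3.2.** *Each $x_0\in K$ is the center of a disc $D$ such that $z$, reflected oddly if $x_0\in\partial\Omega$, belongs to $W^{1,s}(D)$ for all $1\le s<2$.*

*Proof.* On $K$ we have $|\nabla(\phi_\delta*\bar u)|\le1=|\nabla\bar u|$. Therefore (3.1) gives $(e_\delta,\Delta\bar u)\ge0$. Since $(F^*)'(z)=\Delta\bar u$, convexity shows that the first integral in (3.2) is nonnegative. Hence
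$$\int_{\Omega_{3R}}\Gamma_\delta\,dx\le C\delta^2.$$

Let $W(b)=|b|^{r'/2}\operatorname{sign}b$. We use the inequality
$$|W(b)-W(a)|^2\le C\big(F^*(b)-F^*(a)-(F^*)'(a)(b-a)\big),$$
familiar from the theory of the $p$-Laplacian. Both sides are comparable to $(|a|+|b|)^{r'-2}|a-b|^2$.

Fix $x\in\Omega_{3R}$, take $a=\phi_\delta*z(x)$ and $b=z(x-y)$, and integrate against $\phi_\delta(y)$. The linear term drops out, so
$$\int\phi_\delta(y)|W(z(x-y))-W(a)|^2\,dy\le C\Gamma_\delta(x).$$
We have $\int\nabla\phi_\delta=0$ and $\int|\nabla\phi_\delta|^2/\phi_\delta\le C\delta^{-2}$. The Cauchy-Schwarz inequality thus yields
$$|\nabla(\phi_\delta*W(z))|^2\le C\delta^{-2}\Gamma_\delta\quad\text{on }\Omega_{3R}.$$
By reflection, these gradients are bounded in $L^2(D)$ for a small disc $D$ around $x_0$. Consequently $W(z)\in H^1(D)$, and so $W(z)\in L^p(D)$ for all $p<\infty$. Since $z=|W(z)|^{2/r'-1}W(z)$ with $2/r'>1$, the chain rule and Hölder's inequality finish the proof. □

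Next we regard (2.4) as an equation for the divergence of the vector measure $\nabla\bar u\,\mu$. A vector measure whose divergence is a measure does not charge sets of length zero [2, 4.1.21]. In our case the divergence is only known to lie in $W^{-1,s}$, and we need a quantitative statement. We obtain it from the fact that $\nabla\bar u$ stays locally in a narrow cone.

**Theorem 3.1.** *The function*
$$M(x)=\sup_{\delta>0}\frac{\mu(B_\delta(x))}{\delta}$$
*belongs to $L^p(\mu)$ for every $p<\infty$. In particular, $\mu$ is absolutely continuous with respect to the one-dimensional Hausdorff measure $\mathcal H^1$.*

*Proof.* Fix $x_0\in K$ and rotate the coordinates so that $\nabla\bar u(x_0)=(1,0)$. Take $D=B_{3\varrho}(x_0)$ as in Lemma 3.2, with $D\subset\Omega$ if $x_0\in\Omega$. The odd reflection of $\bar u$ is $C^1$, so we may assume that $\partial_1\bar u-|\partial_2\bar u|\ge1/2$ on $D$.

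If $x_0\in\Omega$, let $\tilde\mu=\mu$. Otherwise let $\tilde\mu$ be the sum of $\mu$ and its mirror image. Then
$$\int_D\nabla\bar u\cdot\nabla\varphi\,d\tilde\mu=\int_D(\nabla z\cdot\nabla\varphi-g\varphi)\,dy\qquad\forall\varphi\in C_c^\infty(D). \tag{3.4}$$
In the boundary case this follows by testing (2.4) with $\varphi(y)-\varphi(y^*)$.

Let $H$ be smooth and nondecreasing, with $H'=1$ on $[-1/2,1/2]$ and $H'=0$ outside $[-1,1]$. For $x\in B_\varrho(x_0)$ and $\delta\le\varrho$, set
$$\ell(y)=\big((y_2-x_2)^2+4\delta^2\big)^{1/2},\qquad \tau(y)=\frac{y_1-x_1}{\ell(y)},\qquad \psi=H(\tau).$$
Then
$$\nabla\psi=\frac{H'(\tau)}{\ell}\Big(1,\,-\tau\frac{y_2-x_2}{\ell}\Big).$$
Because $|\tau|\le1$ on the support of $\nabla\psi$, we have on $D$
$$|\psi|\le C,\qquad |\nabla\psi(y)|\le\frac C{|x-y|+\delta},\qquad \nabla\bar u\cdot\nabla\psi\ge\frac{H'(\tau)}{2\ell}\ge\frac1{6\delta}\mathbf 1_{B_\delta(x)}.$$

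Insert $\varphi=\xi\psi$ into (3.4), where $0\le\xi\in C_c^\infty(D)$ is fixed and equals one on $B_{2\varrho}(x_0)$. All terms that do not contain $\nabla\psi$ are bounded independently of $x$ and $\delta$. Hence
$$\frac{\mu(B_\delta(x))}\delta\le C+C\int_D\frac{|\nabla z(y)|}{|x-y|+\delta}\,dy.$$
For $\delta>\varrho$ this is trivial. Covering $K$ by finitely many discs, we find a compactly supported $h\ge0$ that lies in $L^s(\mathbb R^2)$ for all $s<2$ and satisfies
$$\frac{\mu(B_\delta(x))}\delta\le C+\int\frac{h(y)}{|x-y|+\delta}\,dy\qquad\forall x\in K,\ \delta>0. \tag{3.5}$$

We use (3.5) twice. First, Hölder's inequality with $s=8/5$ gives $\mu(B_\delta(x))\le C\delta^{3/4}$. By doubling the radius, this extends to arbitrary centers. Therefore
$$\sup_y\int|x-y|^{-1/2}\,d\mu(x)<\infty. \tag{3.6}$$
Second, given $p\ge2$, choose $s<2$ with $(1-\frac1{2p})s'<2$ and write
$$\frac{h(y)}{|x-y|}=\big(h(y)^s|x-y|^{-1/2}\big)^{1/p}\cdot h(y)^{1-s/p}\cdot|x-y|^{-1+\frac1{2p}}.$$
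Apply Hölder's inequality on the support of $h$, with exponents $p$, $(1/s-1/p)^{-1}$ and $s'$. Then (3.5) gives
$$M(x)^p\le C+C\int h(y)^s|x-y|^{-1/2}\,dy\qquad\forall x\in K.$$
By (3.6), the right hand side is $\mu$-integrable.

Finally, for each $n$, covering by discs centered in the set shows that $\mu$ vanishes on every $\mathcal H^1$-null subset of $\{M\le n\}$. Since $M<\infty$ holds $\mu$-almost everywhere, the last assertion follows. □

## 4. Regularization with the filter

All our upper bounds follow from the next lemma. It limits the gain in cost that a given violation of the constraint can produce.

**Lemma 4.1.** *Let $1<p<\infty$. There is a constant $C$ such that, for all $u\in X$ and $0<\delta\le\delta_0$,*
$$J(\bar u)-J(u)\le\kappa\cdot\alpha(u)+C\delta^2+C\delta^{-1/p}\|f(u)\|_{L^p(\Omega_{3R})}.$$

*Proof.* We have
$$F(\Delta u)\ge(z+e_\delta)\Delta u-F^*(z+e_\delta),\qquad F(\Delta\bar u)=z\Delta\bar u-F^*(z).$$
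Using first (3.2), and then (2.4) and (3.1), we get
$$\begin{aligned}J(u)-J(\bar u)&\ge(g,u-\bar u)+(z,\Delta(u-\bar u))+(e_\delta,\Delta u)-C\delta^2\\&=-\int\big(\nabla\bar u\cdot\nabla(\phi_\delta*u)-1\big)d\mu-\kappa\cdot\alpha(u)-C\delta^2.\end{aligned} \tag{4.1}$$
For $x\in K$,
$$|\nabla(\phi_\delta*u)(x)|\le\phi_\delta*|\nabla u|(x)\le1+C\delta^{-2}\int_{\Omega\cap B_\delta(x)}f(u)\,dy.$$
By Fubini's theorem, the $\mu$-integral in (4.1) is therefore at most
$$C\delta^{-2}\int_{\Omega_{3R}}f(u)(y)\,\mu(B_\delta(y))\,dy.$$
Theorem 3.1 gives
$$\begin{aligned}\int_{\mathbb R^2}\mu(B_\delta(y))^{p'}dy&=\int\!\!\int_{B_\delta(x)}\mu(B_\delta(y))^{p'-1}\,dy\,d\mu(x)\\&\le\pi\delta^2\int(2\delta M)^{p'-1}d\mu\le C\delta^{p'+1}.\end{aligned}$$
The assertion follows from Hölder's inequality, since $-2+(p'+1)/p'=-1/p$. □

**Theorem 4.1.** *For every Lipschitz polygon $\Omega$, every $r>2$ and every $u^d\in L^2(\Omega)$, there is a constant $C$ such that for all $\gamma\ge1$*
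$$0\le E(\gamma)\le J(\bar u)-J(\bar u_\gamma)\le C\gamma^{-2/3},\qquad \|f(\bar u_\gamma)\|\le C\gamma^{-5/6}.$$

*Proof.* Let $P=\|f(\bar u_\gamma)\|^2+|\alpha(\bar u_\gamma)|^2$. We combine $E(\gamma)\ge0$ with Lemma 4.1 for $p=2$ and Young's inequality:
$$\frac\gamma2P\le J(\bar u)-J(\bar u_\gamma)\le\frac\gamma4P+\frac{|\kappa|^2}\gamma+C\delta^2+\frac C{\gamma\delta}.$$
The choice $\delta=\delta_0\gamma^{-1/3}$ gives $\gamma P\le C\gamma^{-2/3}$, and both estimates follow. □

As in [9, Corollary 4.2], the estimate passes to the primal variables.

**Corollary 4.1.** *With $\bar q=-\Delta\bar u$ and $\bar q_\gamma=-\Delta\bar u_\gamma$, we have for $\gamma\ge1$*
$$\|\bar q_\gamma-\bar q\|_r^r+\|\bar u_\gamma-\bar u\|^2\le C\gamma^{-2/3}.$$

*Proof.* By Clarkson's inequality and the convexity of the penalties, the left hand side is bounded by a constant times
$$\tfrac12J_\gamma(\bar u)+\tfrac12J_\gamma(\bar u_\gamma)-J_\gamma\big(\tfrac12(\bar u+\bar u_\gamma)\big)\le\tfrac12E(\gamma).$$
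Now apply Theorem 4.1. □

### 4.1. An example attaining the rates

We construct a solution whose multiplier is carried by a segment parallel to $\nabla\bar u$, and for which $1-|\nabla\bar u|$ grows quadratically across this segment.

**Lemma 4.2.** *For every Lipschitz polygon $\Omega$ and every $r>2$ there is $u^d\in C_c^\infty(\Omega)$ with the following properties. The solution $\bar u$ has compact support, (2.4) holds with $\kappa=0$ and $\mu\ne0$, and in suitable Cartesian coordinates*
$$|\nabla\bar u(x)|\le1-cx_2^2\qquad\text{on }\operatorname{supp}\bar u. \tag{4.2}$$

*Proof.* We write the construction for $B_8(0)\subset\Omega$. In general one places the origin in $\Omega$ and multiplies all radii and interval endpoints below by a small factor. Let $(\rho,\theta)$ be polar coordinates at the origin.

*Step 1: a radial function.* Choose a smooth function $w$ with support $[1,7]$ such that

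- $0\le w(\rho)\le\rho$ for $\rho>0$, with $w(\rho)=\rho$ exactly on $[3,4]$;
- $w'>0$ on $(1,6)$ and $w'<0$ on $(6,7)$;
- $|w'(\rho)|=e^{-1/|\rho-\rho_0|}$ for $\rho\in[1,7]$ close to $\rho_0\in\{1,6,7\}$.

Put $U_0(x)=-\int_{|x|}^\infty w(\rho)\rho^{-1}d\rho$. Then $|\nabla U_0|=w/\rho$ and $\Delta U_0=w'/\rho$. Both $U_0$ and $F'(\Delta U_0)$ are smooth and supported in $\overline{B_7}$.

*Step 2: reducing the active set to a segment.* Take $\xi\in C_c^\infty(2,5)$ with $\xi'=1$ near $[3,4]$. Put $a(\theta)=1-\cos\theta$ and
$$U_1=U_0-\varepsilon\,\xi(\rho)a(\theta).$$
Since $a^2\le2a$ and $(a')^2\le2a$,
$$|\nabla U_1|^2\le(w/\rho)^2-2\varepsilon(w/\rho)\xi'a+C\varepsilon^2a.$$
For small $\varepsilon$, this is at most $1-\varepsilon a/2$ when $\rho$ lies in a fixed small neighborhood of $[3,4]$, and at most $1-c$ elsewhere. We also have $a\ge x_2^2/(2\rho^2)$. So we can fix $\varepsilon>0$ such that
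$$|\nabla U_1|\le1-cx_2^2\ \text{ on }\overline{B_7},\qquad \Delta U_1>0\ \text{ for }2\le\rho\le5. \tag{4.3}$$
The functions $U_1$ and $F'(\Delta U_1)$ are smooth and even in $x_2$. On $S=[3,4]\times\{0\}$ we have $\nabla U_1=(1,0)$.

*Step 3: creating the multiplier.* Let $0\le\nu\in C_c^\infty(3,4)$, $\nu\ne0$, and let $d(x_1)=F''(\Delta U_1(x_1,0))$, which is positive on $[3,4]$. Take $\chi_0\in C_c^\infty(-1,1)$ equal to one near zero, and consider
$$B(x)=\sum_{n\ge1}b_n(x_1)\chi_0(x_2/\varepsilon_n)x_2^{2n+1},\qquad b_1=\frac{\nu'}{12d},\quad\varepsilon_1=1.$$
The terms with $n\ge2$ serve only to make the target smooth. They are determined from the formal Taylor series in $x_2$ of
$$T=U_1+B+\Delta\big(F'(\Delta(U_1+B))\big).$$

For $n\ge2$, the coefficient of $x_2^{2n-3}$ in this series is $\frac{(2n+1)!}{(2n-3)!}\,d\,b_n$ plus a smooth expression in $b_1,\dots,b_{n-1}$ and their derivatives. This expression vanishes outside their supports, because $U_1$ is even in $x_2$. We can thus choose the $b_n$ recursively, with supports in $\operatorname{supp}\nu$, so that all odd Taylor coefficients of $T$ vanish.

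For $n\ge2$, the $n$-th term of $B$ has $C^{2n}$ norm $O(\varepsilon_n)$. As in Borel's lemma, we take $\nu$ small and then let $\varepsilon_n\le1$ decrease fast enough. Then $B$ is smooth, is supported in $[3,4]\times[-1,1]$, and has $C^3$ norm as small as we wish. Moreover, $|\nabla B|\le C\|B\|_{C^3}x_2^2$. Hence
$$U(x)=U_1(x)+B(x_1,|x_2|)\in C_c^2(\Omega)$$
still satisfies (4.3), with a smaller $c$, and $\nabla U=(1,0)$ on $S$.

*Step 4: optimality.* By Step 3, the function $u^d(x)=T(x_1,|x_2|)$ belongs to $C_c^\infty(\Omega)$. The function $Z=F'(\Delta U)$ is continuous and is smooth on both closed half planes. Its derivative $\partial_2Z$ jumps by $12db_1=\nu'$ across the axis. With $\mu=\nu(x_1)\,\mathcal H^1|_S$ we obtain, in the sense of distributions,
$$\Delta Z=u^d-U+\partial_1\mu=u^d-U+\operatorname{div}(\nabla U\,\mu).$$
All terms have compact support in $\Omega$. By mollifying the test functions, we see that (2.4) holds on $X$ with $U$ in place of $\bar u$ and with $\kappa=0$. For every feasible $u$ it follows that
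$$J'(U)(u-U)=\int(1-\nabla U\cdot\nabla u)\,d\mu\ge0.$$
Therefore $\bar u=U$. □

**Theorem 4.2.** *For every Lipschitz polygon $\Omega$ and every $r>2$ there are $u^d\in C_c^\infty(\Omega)$ and $c>0$ such that for all $\gamma\ge1$*
$$J(\bar u)-J(\bar u_\gamma)\ge E(\gamma)\ge c\gamma^{-2/3},\qquad \|f(\bar u_\gamma)\|\ge c\gamma^{-5/6}.$$

*Proof.* Take the target of Lemma 4.2, and let $u=(1+\varepsilon)\bar u$ with $0<\varepsilon\le1$. Then $\alpha(u)=0$. By (2.4) we have $J'(\bar u)\bar u=-\mu(K)<0$. By (4.2) we have $f(u)\le(\varepsilon-cx_2^2)^+$, so that $\|f(u)\|^2\le C\varepsilon^{5/2}$. Consequently
$$E(\gamma)\ge J(\bar u)-J_\gamma(u)\ge\mu(K)\varepsilon-C\varepsilon^2-C\gamma\varepsilon^{5/2}.$$
Taking $\varepsilon$ to be a small multiple of $\gamma^{-2/3}$ proves the first estimate.

Since $\kappa=0$, Lemma 4.1 now gives
$$c\gamma^{-2/3}\le C\delta^2+C\delta^{-1/2}\|f(\bar u_\gamma)\|.$$
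Taking $\delta$ to be a small multiple of $\gamma^{-1/3}$ proves the second. □

**Remark 4.1.** The rate $\gamma^{-1}$ is anticipated in [9, Remark 4.2] when the multiplier has a volume part. The presence of such a part is not sufficient. Add to $U$ a translate of $U_0$ with disjoint support in $\Omega$, add to $\mu$ a smooth nonnegative density supported in the active annulus of that translate, and define $u^d$ by (2.4) with $\kappa=0$. The competitor $\bar u+\varepsilon U$ still gives $E(\gamma)\ge c\gamma^{-2/3}$.

**Remark 4.2.** For the penalty $\frac\gamma p(\|f(u)\|_p^p+|\alpha(u)|^p)$, $1<p<\infty$, the exact worst case order of the optimal value is $2/(2p-1)$. Indeed, Lemma 4.1 and Young's inequality bound the error by $C\delta^2+C(\gamma\delta)^{-1/(p-1)}$, and we take $\delta=\delta_0\gamma^{-1/(2p-1)}$. The lower bound follows as above from $\|f((1+\varepsilon)\bar u)\|_p^p\le C\varepsilon^{p+1/2}$.

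**Remark 4.3.** Theorem 4.2 concerns the cost and the $L^2$ norm of the violation. We do not claim that Corollary 4.1 is sharp, and we do not determine the best rate for $\|f(\bar u_\gamma)\|_\infty$ or its analogue for the regular part of the state.

## 5. Regularization without the filter

By Lemma 4.1, a state may gain up to $\kappa\cdot\alpha(u)$ by developing a corner singularity. We first compute what the usual penalty charges for this. Define
$$k_j=\frac2{1-\lambda_j}>4,\qquad \vartheta_j=\frac1{k_j-1}=\frac{\omega_j-\pi}{\omega_j+\pi},\qquad A_j=\frac{\omega_j\lambda_j^{k_j}}{2(k_j-1)(k_j-2)}.$$

**Lemma 5.1.** *Let $u$ range over a bounded subset of $X$. There is $R_1\in(0,R]$ such that*
$$P_j(u):=\frac12\int_{\Omega\cap B_{R_1}(v_j)}f(u)^2\,dx=(1+o(1))A_j|\alpha_j(u)|^{k_j}$$
*uniformly as $\alpha_j(u)\to0$. Moreover, $P_j(u)\to0$ implies $\alpha_j(u)\to0$.*

*Proof.* We omit the index $j$ and write $a=|\alpha_j(u)|$. In the infinite sector of opening $\omega$, the set $\{\lambda a\rho^{\lambda-1}>\tau\}$ has area $\frac\omega2(\lambda a/\tau)^k$. For $\ell>0$, integration over this sector therefore gives
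$$\frac12\int\big((\lambda a\rho^{\lambda-1}-\ell)^+\big)^2dx=\frac\omega2(\lambda a)^k\int_\ell^\infty(\tau-\ell)\tau^{-k}d\tau=Aa^k\ell^{2-k}. \tag{5.1}$$

Choose $R_1$ so that (2.3) holds for $\rho\le R_1$, with right hand side at most $1/2$. There $f(u)\ge(\lambda a\rho^{\lambda-1}-3/2)^+$, which proves the last assertion.

Within $B_{R_1}(v)$, the function $f(u)$ vanishes for $\rho>\rho_a:=(2\lambda a)^{k/2}$. For $\rho\le\rho_a$, the right hand side of (2.3) is at most $\varepsilon_a=C\rho_a^\beta$, which tends to zero with $a$. Thus, for small $a$, the number $P_j(u)$ lies between the values of (5.1) for $\ell=1+\varepsilon_a$ and $\ell=1-\varepsilon_a$. □

**Theorem 5.1.** *For every Lipschitz polygon $\Omega$, every $r>2$ and every $u^d\in L^2(\Omega)$, as $\gamma\to\infty$,*
$$E^0(\gamma)=(1+o(1))\sum_{j=1}^m\frac{|\kappa_j|^{1+\vartheta_j}}{(1+\vartheta_j)(k_jA_j\gamma)^{\vartheta_j}}+O(\gamma^{-2/3}).$$

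*Proof.* The $j$-th summand is the maximum of $\kappa_ja-\gamma A_j|a|^{k_j}$ over $a\in\mathbb R$. It is attained at
$$a_j=\operatorname{sign}(\kappa_j)\Big(\frac{|\kappa_j|}{k_jA_j\gamma}\Big)^{\vartheta_j}.$$

For the lower bound, take $u=\bar u+\sum_ja_js_j$. Then $J(u)\le J(\bar u)-\kappa\cdot a+C|a|^2$. Since $|\nabla\bar u|\le1/2$ on the supports of the $s_j$, the function $f(u)$ vanishes outside the discs $B_{R_1}(v_j)$ for large $\gamma$. Lemma 5.1 gives
$$E^0(\gamma)\ge\sum_j\big(\kappa_ja_j-Ca_j^2-(1+o(1))\gamma A_j|a_j|^{k_j}\big),$$
which is the required estimate.

For the upper bound, take $u=\bar u^0_\gamma$. From $J^0_\gamma(u)\le J(\bar u)$ we see that these states are bounded in $X$ and that $P_j(u)\to0$. Hence Lemma 5.1 applies. The discs $B_{R_1}(v_j)$ are disjoint from $\Omega_{3R}$. Writing $N=\|f(u)\|_{L^2(\Omega_{3R})}$, we get from Lemma 4.1
$$E^0(\gamma)\le\sum_j\Big(\kappa_j\alpha_j(u)-(1-o(1))\gamma A_j|\alpha_j(u)|^{k_j}\Big)+C\delta^2+C\delta^{-1/2}N-\frac\gamma2N^2.$$
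It remains to maximize over $\alpha_j(u)$ and $N$, and to take $\delta=\delta_0\gamma^{-1/3}$. □

We now show that the leading terms are present for generic targets.

**Theorem 5.2.** *For every Lipschitz polygon $\Omega$ and every $r>2$, the set of targets for which $\kappa_j\ne0$ for all $j$ is open and dense in $L^2(\Omega)$.*

*Proof.* We use the elementary inequalities
$$\begin{aligned}c|a-b|^r&\le(F'(a)-F'(b))(a-b),\\ |F'(a)-F'(b)|^2&\le C(|a|+|b|)^{r-2}(F'(a)-F'(b))(a-b).\end{aligned} \tag{5.2}$$
Adding the variational inequalities for two targets and using the first line shows that $u^d\mapsto\bar u$ is continuous from $L^2(\Omega)$ to $X$. Since $R$ can be chosen locally uniformly, each $\kappa_j$ is continuous, and $\{\kappa_j\ne0\}$ is open.

It suffices to prove that each of these sets is dense. Fix $j$, omit it from the notation, and let $u^d$ be a target for which $\kappa_j=0$. Write $\Sigma_\rho=\Omega\cap B_\rho(v)$.

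*Step 1: a perturbation near the corner.* Choose $0\le h\in C_c^\infty(1/2,1)$, $h\ne0$, and set
$$\zeta(\rho)=\frac1{2\lambda}\int_0^1\min\Big\{\frac\tau\rho,\frac\rho\tau\Big\}^\lambda h(\tau)\tau\,d\tau,\qquad w(\rho)=\frac1{2\lambda}\int_0^1\Big(\frac\tau\rho\Big)^\lambda h(\tau)\tau\,d\tau-\zeta(\rho).$$
Then $0\le w,\zeta\le C\rho^{-\lambda}$. Also $w=0$ for $\rho\ge1$, and $\zeta\ge c\rho^\lambda$ for $\rho\le1$. For small $\delta$, define on $\Sigma_R$
$$h_\delta=\delta^{-\lambda}h(\rho/\delta)\sin\lambda\theta,\quad \zeta_\delta=\delta^{2-\lambda}\zeta(\rho/\delta)\sin\lambda\theta,\quad w_\delta=\delta^{2-\lambda}w(\rho/\delta)\sin\lambda\theta,$$
and extend $h_\delta$ and $w_\delta$ by zero. Differentiation shows that $\Delta w_\delta=-\Delta\zeta_\delta=h_\delta$ in $\Sigma_R$. Further,
$$\begin{gathered}\|h_\delta\|=C\delta^{1-\lambda},\qquad \|w_\delta\|_{r'}+\|\zeta_\delta\|_{L^1(\Sigma_R)}\le C\delta^2,\\ \zeta_\delta\ge c\delta^{2-2\lambda}\rho^\lambda\sin\lambda\theta\quad\text{on }\Sigma_\delta.\end{gathered} \tag{5.3}$$

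Let $u_\delta$ minimize $\frac1r\|\Delta u\|_r^r+(g-h_\delta,u)$ over the feasible set of (2.1). Put $z_\delta=F'(\Delta u_\delta)$ and $\varphi=u_\delta-\bar u\in X_0$. Comparing variational inequalities shows that $u_\delta$ solves (2.1) for the target
$$u^d_\delta=u^d+\varphi+h_\delta.$$
Adding the variational inequalities for $u_\delta$ and $\bar u$ gives
$$0\le(z_\delta-z,\Delta\varphi)\le(h_\delta,\varphi)=(w_\delta,\Delta\varphi). \tag{5.4}$$
The equality is Green's formula. The terms on an arc $\rho=\varepsilon$ are $O(\varepsilon^{1-\lambda})$ and vanish in the limit, because $\varphi$ is Lipschitz and $\varphi(v)=0$.

The first line of (5.2), with (5.3) and (5.4), yields $\|\Delta\varphi\|_r^{r-1}\le C\delta^2$. Hence $u^d_\delta\to u^d$ in $L^2(\Omega)$. The second line and the Cauchy-Schwarz inequality yield
$$\|z_\delta-z\|_1\le C(z_\delta-z,\Delta\varphi)^{1/2}\le C\delta. \tag{5.5}$$

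*Step 2: the perturbed target has $\kappa_j\ne0$ for small $\delta$.* Suppose that $\kappa_j$ also vanishes for $u^d_\delta$. Let $\psi\in X$ have its support in $B_R(v)$. Subtracting the two identities (2.4) gives
$$(z_\delta-z,\Delta\psi)=(h_\delta,\psi)=-(\zeta_\delta,\Delta\psi).$$
For the last equality we used that $\zeta_\delta\in H^1(\Sigma_R)$ vanishes on both edges. Thus $y=z_\delta-z+\zeta_\delta$ satisfies $(y,\Delta\psi)=0$ for all such $\psi$. By (5.3) and (5.5), $\|y\|_{L^1(\Sigma_R)}\le C\delta$.

Let $y_n(\rho)$ be the coefficient of $\sin n\lambda\theta$ in the sine expansion of $y$. Testing with $\xi(\rho)\sin n\lambda\theta$, $\xi\in C_c^\infty(0,R)$, gives
$$y_n=a_n\rho^{n\lambda}+b_n\rho^{-n\lambda}.$$
Testing with $\chi(\rho)\rho^{n\lambda}\sin n\lambda\theta\in X$ gives $b_n=0$. The $L^1$ bound then implies $|a_n|(R/2)^{n\lambda}\le C\delta$. Since $|\sin n\lambda\theta|\le n\sin\lambda\theta$, summation yields
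$$|y|\le C\delta\,\rho^\lambda\sin\lambda\theta\quad\text{on }\Sigma_{R/4}.$$
Because $\lambda>1/2$, it follows from (5.3) that, for small $\delta$,
$$z_\delta-z\le\big(C\delta-c\delta^{2-2\lambda}\big)\rho^\lambda\sin\lambda\theta<0\quad\text{on }\Sigma_\delta.$$
As $F'$ is strictly increasing, $\Delta\varphi<0$ almost everywhere on $\Sigma_\delta$. But $w_\delta$ is nonnegative, nonzero and supported in $\overline{\Sigma_\delta}$. So $(w_\delta,\Delta\varphi)<0$, which contradicts (5.4). □

**Corollary 5.1.** *Let $\Omega$ be a nonconvex Lipschitz polygon with smallest reentrant angle $\omega$, and let $r>2$. For every $u^d$ in an open and dense subset of $L^2(\Omega)$ there are $c,C>0$ such that, for all sufficiently large $\gamma$,*
$$c\gamma^{-\frac{\omega-\pi}{\omega+\pi}}\le E^0(\gamma)\le J(\bar u)-J(\bar u^0_\gamma)\le C\gamma^{-\frac{\omega-\pi}{\omega+\pi}}.$$

*Proof.* The exponent $\vartheta_j$ increases with $\omega_j$ and is smaller than $1/3$. Theorems 5.1 and 5.2 thus give both bounds for $E^0(\gamma)$. With $P=\|f(\bar u^0_\gamma)\|^2$ we have
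$$\frac\gamma2P\le J(\bar u)-J(\bar u^0_\gamma)\le E^0(\gamma/2)+\frac\gamma4P.$$
Hence $J(\bar u)-J(\bar u^0_\gamma)\le2E^0(\gamma/2)$. □

Without the filter, the mildest reentrant corner therefore determines the generic order, and this order tends to zero as its angle approaches $\pi$. With the filter, Theorem 4.1 gives at least the order $2/3$ at every angle.
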